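# Exact Total Variation Asymptotics from One-Shot Coupling for Certain Affine Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal used one-shot coupling to bound the total variation distance between two copies of a chain $\Gamma_n=f(X_n,Y_n)\Gamma_{n-1}+g(X_n,Y_n)$ at the rate $(\mathbf E[f])^n$. We find the exact asymptotics of this distance when $f$ and $g$ are positive, satisfy certain moment conditions, and admit a one-step coupling bound which is Lipschitz in $\log(1+x)$. For distinct starting points, the distance is asymptotic to an identified positive constant times one of $\rho^n$, $n^{-1/2}\rho^n$, $n^{-3/2}\rho^n$, $n^{-1}$ and $n^{-1/2}$, where $\rho=\min_{0\le s\le1}\mathbf E[f^s]$. The last two cases have $\mathbf E[\log f]\ge0$, so contraction is not required. We evaluate the constants for an auto-regressive Gibbs sampler. For a chain on Dirichlet process means with bounded base density, we obtain an explicit bound of optimal order.

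**Keywords.** Markov chain, one-shot coupling, total variation distance, stochastic recursive sequence, killed random walk, Gibbs sampler, Dirichlet process.

## 1. Introduction.

Let $\{X_n\}$ and $\{Y_n\}$ be independent i.i.d. sequences, and let $\{\Gamma_n\}$ and $\{\Gamma'_n\}$ be two copies of the chain

$$\Gamma_n=A_n\Gamma_{n-1}+B_n,\qquad A_n=f(X_n,Y_n)>0,\quad B_n=g(X_n,Y_n).\tag{1}$$

We write $(A,B)$ for a generic pair $(A_n,B_n)$, $\Gamma_n^x$ for the chain started at $x$, and $\|\cdot\|$ for the total variation distance between the laws of two random variables. Roberts and Rosenthal (2002) introduced one-shot coupling in order to prove bounds such as

$$\|\Gamma_n-\Gamma'_n\|\le C(\Gamma_0,\Gamma'_0)\,(\mathbf E[A])^n.\tag{2}$$

Madras and Sezer (2010) and Sixta and Rosenthal (2022) developed their method into general upper bounds. Rajaratnam and Sparks (2015, Theorem 3.1) showed that (2) has the right order for a regression Gibbs sampler with at least five observations.

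Here we replace the inequality (2) by an asymptotic equality. Our main result assumes that $B>0$, and that a single coupling attempt achieves

$$\|\Gamma_1^x-\Gamma_1^{x'}\|\le L\log\frac{1+x'}{1+x},\qquad 0<x<x',\tag{3}$$

for some $L<\infty$. Let $\theta$ minimise $\mathbf E[A^s]$ over $s\in[0,1]$, and put $\rho=\mathbf E[A^\theta]$. We also assume that, for some $\epsilon\in(0,1]$,

$$\mathbf E\big[(1+A^\theta)(A^\epsilon+A^{-\epsilon}+B^\epsilon+B^{-\epsilon})\big]<\infty.\tag{4}$$

Under $\mathbf P_\theta$, let the pairs $(A_n,B_n)$ be i.i.d. with their law reweighted by $A^\theta/\rho$. Write $\mu$ and $\sigma^2$ for the mean and variance of $\log A$ under $\mathbf P_\theta$. We prove (Theorem 9) that, for $x\ne x'$,

$$\|\Gamma_n^x-\Gamma_n^{x'}\|\ \sim\ \kappa\,|h(x)-h(x')|\;r_n.\tag{5}$$

The constant $\kappa>0$ and the strictly increasing function $h$ are identified in the theorem, and $r_n$ is as follows.

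| Case | Condition | $r_n$ |
|---|---|---|
| (a) | $\theta=1,\ \mu<0$ | $\rho^n$ |
| (b) | $\theta=1,\ \mu=0$ | $n^{-1/2}\rho^n$ |
| (c) | $0<\theta<1$ (so $\mu=0$) | $n^{-3/2}\rho^n$ |
| (d) | $\theta=0,\ \mu=0$ | $n^{-1}$ |
| (e) | $\theta=0,\ \mu>0$ | $n^{-1/2}$ |

These cases are exhaustive, since $\rho\mu$ is the derivative of $\mathbf E[A^s]$ at $\theta$. Thus, under (3) and (4), the bound (2) has the right order only in case (a). In cases (d) and (e) we have $\mathbf E[\log A]\ge0$ and (2) says nothing, yet the chain still forgets its starting point. Our result for case (a) also holds for $B$ of either sign, under a weaker coupling condition (Theorem 3).

We then revisit the two examples of Roberts and Rosenthal (2002). Their Theorem 6 gives the rate $J^{-n}$ for a Gibbs sampler with $J$ observations. In Section 6 we find that $J\ge4$, $J=3$ and $J=2$ fall into cases (a), (b) and (c), and we evaluate the constants. Their Theorem 9 concerns Dirichlet process means with total mass $a$ and base density bounded by $K$. It has prefactor $2Kan$, and requires a delay and an additive error. In Section 7 we remove both, and reduce the prefactor to $58K\sqrt{a+1}$ for $a\ge2$ and $n\ge a+3$. This prefactor is optimal up to the numerical constant.

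**Remark.** The exponents in cases (a)–(c) are familiar from branching processes in random environment (Guivarc'h and Liu, 2001; Geiger, Kersting and Vatutin, 2003). The factor $n^{-3/2}\rho^n$ also appears in the local limit theorems of Le Page and Peigné (1997, 1999) on the affine group, which are the closest precedents for our Lemma 6. Those results concern survival probabilities or vague convergence, and do not give total variation distances. For null recurrent chains, bounds on the rate of forgetting were obtained by Chevyrev and Korepanov (2025).

## 2. Two Illustrative Examples.

The examples of this section lie outside the hypotheses of (5), but they show where its constants come from.

First let $\Gamma_n=\frac12\Gamma_{n-1}+Y_n$ with $Y_n\sim N(0,\frac34)$, as in Roberts and Rosenthal (2002). Then $\Gamma_n^x\sim N(2^{-n}x,1-4^{-n})$, so

$$\|\Gamma_n^x-\Gamma_n^{x'}\|\sim(2\pi)^{-1/2}\,|x-x'|\,2^{-n}.$$

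The factor $(2\pi)^{-1/2}$ is half the variation of the stationary density. When $A$ is random, we shall need instead the stationary density of a *size-biased* chain.

Next let $B=0$ and $\log A\sim N(\mu,1)$, and put $t=\log x$, $t'=\log x'$. Then $\log\Gamma_n$ is a random walk, and the distance is asymptotic to $|t-t'|/\sqrt{2\pi n}$, whatever the drift. A positive $B$ acts on this walk rather like a reflecting barrier. If $\mu>0$ the barrier is soon left behind. If $\mu=0$ it matters: with $N$ standard normal, the distance between $|t+\sqrt nN|$ and $|t'+\sqrt nN|$ is asymptotic to $|t^2-t'^2|/(n\sqrt{2\pi e})$ for distinct $t,t'\ge0$. These are the patterns of cases (e) and (d).

## 3. One-Shot Smoothing.

In this section the state space $\mathcal X$ is either $\mathbf R$ or $(0,\infty)$. Functions on $\mathcal X$ are extended by zero to $\mathbf R$.

Let $\mathcal V(F)$ be half the total variation of a function $F$. If $F$ vanishes at $\pm\infty$ then $\sup|F|\le\mathcal V(F)$, with equality if $F$ is non-negative and unimodal. Put

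$$D_n(y)=\mathbf P(\Gamma_n\le y)-\mathbf P(\Gamma'_n\le y),\qquad TF(y)=\mathbf E\big[F((y-B)/A)\big].$$

Here $T$ is the dual operator of Siegmund (1976), and it does not increase $\mathcal V$. We have

$$D_n=T^nD_0,\qquad \|\Gamma_n-\Gamma'_n\|=\mathcal V(D_n).$$

A change of variables gives

$$\int\chi(y)\,TF(y)\,dy=\int F(x)\,\mathbf E[A\,\chi(Ax+B)]\,dx.\tag{6}$$

If $m=\mathbf E[A]<\infty$, define the *size-biased chain* $\{\tilde\Gamma_n\}$ by (1), with the law of $(A,B)$ reweighted by $A/m$. By (6), $T/m$ carries a density of $\tilde\Gamma_n$ to a density of $\tilde\Gamma_{n+1}$. Hence

$$\|\Gamma_n^x-\Gamma_n^{x'}\|=|x-x'|\;m^n\;\mathcal V(q_n),\tag{7}$$

where $q_n$ is the right-continuous density of $\tilde\Gamma_n$ when $\tilde\Gamma_0$ is uniform between $x$ and $x'$.

Now suppose that, for some $k\ge1$ and some bounded, positive, continuous $w$,

$$\|\Gamma_k^x-\Gamma_k^{x'}\|\le\int_x^{x'}w(u)\,du,\qquad x<x'\text{ in }\mathcal X.\tag{8}$$

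We shall use this coupling bound as a smoothing property of $T^k$.

**Lemma 1.** *Assume (8), and let $\int|F|w<\infty$. Then $T^kF$ is right-continuous, vanishes at $\pm\infty$, and satisfies $\sup|T^kF|\le\mathcal V(T^kF)\le\int|F|w$.*

**Proof.** For $F=\mathbf 1_{[x,x')}$ this is (8), and it follows for step functions by the triangle inequality. For fixed $y$, the map $F\mapsto T^kF(y)$ is integration against a measure on $\mathcal X$. That measure is at most $w(u)\,du$ on intervals, hence on Borel sets. So $\sup|T^kF|\le\int|F|w$ for every $F$. If step functions $F_j$ tend to $F$ in $L^1(w)$, then $T^kF_j\to T^kF$ uniformly, and all the claims pass to the limit. ∎

**Lemma 2.** *Assume (8). Let $F_n=T^nF/s_n$, where $s_n>0$ and $s_{n+1}/s_n\to s\in(0,\infty)$. Suppose that*

$$\sup_n\int|F_n|w<\infty,\qquad\lim_{R\to\infty}\sup_n\int_{|y|>R}|F_n|w=0,$$

*and that $\int\chi F_n$ converges for every $C^1$ function $\chi$ with compact support in $\mathcal X$. Then $F_n$ converges uniformly to a right-continuous function $F_\infty$ of bounded variation, and $\mathcal V(F_n-F_\infty)\to0$.*

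**Proof.** We have $F_{n+k}=(s_n/s_{n+k})T^kF_n$. By Lemma 1, these functions and their variations are uniformly bounded. By Helly's theorem, every subsequence has a further subsequence which converges pointwise. Bounded convergence and the tail condition make this convergence hold in $L^1(w)$. The limits of $\int\chi F_n$ determine the limit almost everywhere, so the whole sequence converges in $L^1(w)$ to some $F_*$. A second use of Lemma 1 gives the result, with $F_\infty=s^{-k}T^kF_*$. ∎

This already settles case (a).

**Theorem 3.** *Assume (8) with $w$ constant. Suppose that $m<\infty$, $\mathbf E[A\log A]<0$ and $\mathbf E[A\log^+|B|]<\infty$. Then the size-biased chain has a right-continuous stationary density $q$, with $0<\mathcal V(q)<\infty$. If $\Gamma_0$ and $\Gamma'_0$ have finite means, then*

$$m^{-n}\|\Gamma_n-\Gamma'_n\|\to\mathcal V(q)\,\big|\mathbf E[\Gamma_0]-\mathbf E[\Gamma'_0]\big|.$$

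**Proof.** Under the size-biased law, $\log A$ has negative mean and $\log^+|B|$ has finite mean. Hence $\tilde\Gamma_n$ converges weakly, from any start, to a unique stationary law (Vervaat, 1979). So Lemma 2 applies with $s_n=m^n$ and any probability density $F$, and its limit is the density $q$ of that law. By linearity, $\mathcal V(m^{-n}D_n-q\int D_0)\to0$. Finally, $\int D_0=\mathbf E[\Gamma'_0]-\mathbf E[\Gamma_0]$. ∎

## 4. Comparison with a random walk.

In this section and the next, $\mathcal X=(0,\infty)$, $B>0$, and (3) and (4) hold. Thus (8) holds with $k=1$ and $w(u)=L/(1+u)$. Constants $C$ may change from line to line. Put

$$S_n=\sum_{j=1}^n\log A_j,\qquad Z_n=\sum_{j=1}^nB_je^{-S_j},\qquad\text{so that}\quad\Gamma_n^x=e^{S_n}(x+Z_n).$$

Let $\gamma=1-\theta$ if $\theta<1$, and $\gamma=1$ if $\theta=1$. Writing $x=e^t$ throughout, define a sub-Markov kernel on $\mathbf R$ by

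$$M\psi(t)=\mathbf E_\theta\Big[\Big(\frac{Ax}{Ax+B}\Big)^{\gamma}\psi\big(\log(Ax+B)\big)\Big].$$

The weights telescope, so

$$M^n\psi(t)=\mathbf E_\theta\big[(1+Z_n/x)^{-\gamma}\,\psi(\log\Gamma_n^x)\big].\tag{9}$$

If $\theta<1$, then (6) with $\chi(y)=y^{\theta-1}\psi(\log y)$ shows that

$$\rho^{-n}e^{\theta t}D_n(e^t)\,dt=\lambda M^n(dt),\qquad\text{where}\quad\lambda(dt)=e^{\theta t}D_0(e^t)\,dt.\tag{10}$$

We compare $M$ with the kernels of the free and killed random walks,

$$\bar M\psi(t)=\mathbf E_\theta[\psi(t+S_1)],\qquad M_0\psi(t)=\mathbf 1_{t\ge0}\,\mathbf E_\theta[\psi(t+S_1);\,t+S_1\ge0].$$

Write $e_s(t)=e^{st}$ and $\omega=\max(1,e_\delta)$. Here $\delta>0$ is fixed so small that $8\delta\le\min(\epsilon,\gamma,\beta)$, with $\beta$ as in the next proof. We also require $\delta<\theta$ if $\theta>0$, and $\mathbf E[A^{-\delta}]<1$ in case (e). For a signed kernel $W$, we write $|W|$ for its variation kernel.

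**Lemma 4.** *Under $\mathbf P$, $\log A$ has a density $\eta$ of bounded variation. Moreover,*

$$|M-\bar M|\,(e_\delta+e_{-\delta})\le Ce_{-\delta},\qquad|M-M_0|\,\omega\le C/\omega.$$

**Proof.** Let $A_x=A+B/x$. By (3), $\|(Az+B/x)-A_x\|\le L\log z$ for $z\ge1$. Letting $x\to\infty$ gives $\|Az-A\|\le L\log z$. So the distributional derivative of the law of $\log A$ is a finite measure, which proves the first claim. (In particular, $\theta$ is unique and $\sigma>0$.)

Let $x\ge1$, and let $\xi$ be uniform on $[1,1+x^{-1/2}]$, independent of $(A,B)$. Comparing $A_x$, $A\xi+B/x$, $A\xi$ and $A$ in turn, we get

$$\|A_x-A\|\le2Lx^{-1/2}+\mathbf E\big[\min(1,x^{-1/2}B/A)\big]\le Cx^{-\epsilon/4}.$$

Let $|\psi|\le1$ and $R=x^{\epsilon/8}$. In the expression

$$\rho M\psi(t)=\mathbf E\big[A^\theta(A/A_x)^\gamma\,\psi(t+\log A_x)\big],$$

replace the weight successively by $A^\theta$, $(A\wedge R)^\theta$ and $(A_x\wedge R)^\theta$. Since $A_x\ge A$, the last replacement costs at most $\mathbf E[(A_x\wedge R)^\theta-(A\wedge R)^\theta]\le R\|A_x-A\|$. Then replace $A_x$ by $A$ everywhere, and remove the truncation. We arrive at $\rho\bar M\psi(t)$, with total error at most

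$$\mathbf E\big[A^\theta\min(1,B/(Ax))\big]+2\,\mathbf E[A^\theta;A>R]+3R\,\|A_x-A\|.$$

By (4), this is at most $Cx^{-\beta}$ for some $\beta\in(0,\epsilon]$. Also $\mathbf P_\theta(S_1<-t)\le Ce^{-\epsilon t}$. So for $t\ge0$, both $|M-\bar M|(t,\cdot)$ and $|M-M_0|(t,\cdot)$ have mass at most $Ce^{-\beta t}$.

For $t\ge0$ we also have $(M+\bar M)(e_\delta+e_{-\delta})^2(t)\le Ce^{2\delta t}$, so both inequalities follow from Cauchy–Schwarz. For $t<0$ they follow from $(M+\bar M)e_\delta(t)\le C$ and $(M+\bar M)e_{-\delta}\le Ce_{-\delta}$. ∎

When $\mu=0$ we shall use the following facts about centred non-lattice walks with finite third moment. See Afanasyev, Böinghoff, Kersting and Vatutin (2012, Proposition 2.1 and Corollary 2.4), and Grama and Xiao (2021, Theorem 1.3) for the normalisation.

There are functions $V$ and $V^*$ which vanish on $(-\infty,0)$, are positive and non-decreasing on $[0,\infty)$, and are asymptotic to $t$ as $t\to\infty$. They satisfy $M_0V=V$ and $\int V^*M_0\psi=\int V^*\psi$. With $c_\sigma=\sqrt{2/\pi}\,\sigma^{-3}$, for $s>0$ and $t\ge0$,

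$$M_0^ne_{-s}(t)\le\frac{C_s(1+t)}{(n+1)^{3/2}},\qquad n^{3/2}M_0^ne_{-s}(t)\to c_\sigma V(t)\int V^*e_{-s}.\tag{11}$$

The upper bound also holds for the walk $-S_n$.

The limit in (11) extends from $e_{-s}$ to every measurable $\psi$ with $|\psi|\le C/\omega$. Indeed, the measures $n^{3/2}e^{-\delta u}M_0^n(t,du)$ converge weakly, by the continuity theorem for Laplace transforms. We may integrate $e_\delta M_0\psi$ against them, since the steps have a density and so this function is bounded and continuous on $[0,\infty)$.

The next proof splits the walk at its minimum, a standard device in the branching process literature.

**Lemma 5.** *If $\mu=0$, then $M^ne_{-\delta}\le Cn^{-3/2}e_\delta$ for $n\ge1$, and $\liminf_nn^{3/2}M^n(1/\omega)(t)>0$ for every $t$.*

**Proof.** By (9), $M^ne_{-\delta}(t)\le x^\delta\,\mathbf E_\theta[Z_n^{-2\delta}e^{-\delta S_n}]$. Use $Z_n\ge B_je^{-S_j}$, where $j$ minimises $S_j$ over $1\le j\le n$. This gives

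$$M^ne_{-\delta}(t)\le x^\delta\sum_{j=1}^np_j\,M_0^{n-j}e_{-\delta}(0),\qquad p_j=\mathbf E_\theta\Big[B_j^{-2\delta}e^{\delta S_j};\ S_j=\min_{1\le i\le j}S_i\Big].$$

Clearly $p_1<\infty$. For $j\ge2$, reverse the order of steps $2,\dots,j$, condition on $(A_j,B_j)$, and apply (11) to the negated walk. We get

$$p_j\le C\,\mathbf E_\theta[A^\delta]\;\mathbf E_\theta\big[B^{-2\delta}(1+|\log A|)\big]\,(j-1)^{-3/2}.$$

Since $\sum_{j=1}^nj^{-3/2}(n-j+1)^{-3/2}\le Cn^{-3/2}$, the upper bound follows.

For the lower bound, let $\nu_n$ have density $e^{-\delta S_n}\mathbf 1\{S_1,\dots,S_n\ge0\}$ with respect to $\mathbf P_\theta$. By (11), its mass has exact order $n^{-3/2}$. By (9), there is $c_t>0$ with

$$M^n(1/\omega)(t)\ge c_t\int(1+Z_n)^{-2}\,d\nu_n.$$

Condition on the first $j$ steps, and use (11) and $(1+u)e^{-\delta u}\le Ce^{-\delta u/2}$ for $u\ge0$. This gives

$$\int B_j^\delta e^{-\delta S_j}\,d\nu_n\le C(n-j+1)^{-3/2}\;\mathbf E_\theta[B^\delta A^{-\delta/2}]\;M_0^{j-1}e_{-\delta/2}(0).$$

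Summing over $j$, we find $\int Z_n^\delta\,d\nu_n\le Cn^{-3/2}$. By Markov's inequality, at least half the mass of $\nu_n$ lies on $\{Z_n\le C\}$ for a suitable $C$. The lower bound follows. ∎

**Lemma 6.** *If $\mu=0$, there are a function $H$ with $0<H\le C\omega$, and a non-zero measure $Q$ with $Q(1/\omega)<\infty$, such that:*

*(i) If $|\psi|\le C/\omega$, then $n^{3/2}M^n\psi\to c_\sigma Q(\psi)\,H$.*

*(ii) If $\psi$ is bounded on each $(-\infty,R]$ and $\psi(t)/t\to\ell\in\mathbf R$ as $t\to\infty$, then $M^n\psi\to\ell H$.*

*(iii) If $p\ge0$ is integrable on each $(-\infty,R]$, $p(t)\sim t$ as $t\to\infty$, and $p(t)\,dt$ is $M$-invariant, then $Q(dt)=p(t)\,dt$.*

*In (i) and (ii) the convergence is pointwise, and dominated by a multiple of $\omega$.*

**Proof.** Let $W=M-M_0$ and $U_0=U_0^*=I$. For $i\ge1$ let $U_i=M^{i-1}W$ and $U_i^*=WM^{i-1}$. By Lemma 5 and (11), both $M^n(1/\omega)$ and $M_0^n(1/\omega)$ are at most $C(n+1)^{-3/2}\omega$. Lemma 4 then gives

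$$|U_i|\,\omega\le C(i+1)^{-3/2}\omega,\qquad|U_i^*|(1/\omega)\le C(i+1)^{-3/2}/\omega.\tag{12}$$

By telescoping,

$$M^n=\sum_{i=0}^nU_iM_0^{n-i}=\sum_{l=0}^nM_0^{n-l}U_l^*.\tag{13}$$

We may therefore define

$$H=\sum_{i\ge0}U_iV=\lim_nM^nV,\qquad Q(\psi)=\sum_{l\ge0}\int V^*U_l^*\psi=\lim_n\int V^*M^n\psi.$$

By (12), $0\le M^nV\le C\omega$. The second limit is uniform over $|\psi|\le1/\omega$, so $Q$ is a non-negative measure.

Write $(n+1)M^n=\sum_{v=0}^nM^vM^{n-v}$, and expand the two factors by the two forms of (13). We obtain

$$(n+1)M^n=\sum_{i+j+l=n}(j+1)\,U_iM_0^jU_l^*.\tag{14}$$

(This amounts to differentiating a resolvent, as is common in renewal theory.) Apply (14) to $\psi$ as in (i), and multiply by $\sqrt n$. The $(i,j,l)$ term is then bounded by

$$C\sqrt n\,(i+1)^{-3/2}(j+1)^{-1/2}(l+1)^{-3/2}\,\omega.$$

The terms with $j<n/2$ total at most $Cn^{-1/2}\omega$. The others are bounded by $C(i+1)^{-3/2}(l+1)^{-3/2}\omega$, and for fixed $i$ and $l$ they converge to $c_\sigma\,U_iV\int V^*U_l^*\psi$. Dominated convergence proves (i). The lower bound of Lemma 5 now shows that $H>0$ and $Q\ne0$.

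For (ii), given $\varepsilon>0$ we have $|\psi-\ell V|\le\varepsilon V+C_\varepsilon/\omega$. Hence $|M^n\psi-\ell M^nV|\le(C\varepsilon+C_\varepsilon n^{-3/2})\,\omega$, which suffices.

For (iii), choose $R$ with $|p-V^*|\le\varepsilon V^*$ on $(R,\infty)$. For $|\psi|\le1/\omega$, invariance gives

$$\Big|\int p\psi-\int V^*M^n\psi\Big|\le\int|p-V^*|\,M^n(1/\omega)\le C\varepsilon+C_Rn^{-3/2}.$$

Let $n\to\infty$, and then $\varepsilon\to0$. ∎

## 5. The five cases.

When $\theta=0$, the function $u_n(t)=D_n(e^t)$ spreads over distances of order $\sqrt n$, and Lemma 2 no longer applies. The next two lemmas take its place. We write $\|\cdot\|_1$ for the $L^1$ norm.

**Lemma 7.** *Let $\zeta\ge0$ be continuous, unimodal and integrable, and let $s_n>0$ with $s_{n+1}/s_n\to1$. Suppose that, for some real $\Lambda$ and $t_n$,*

$$u_n(t)=\Lambda s_n\,\zeta\Big(\frac{t-t_n}{\sigma\sqrt n}\Big)+v_n(t)+\tilde v_n(t),$$

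*where $v_n$ and $\tilde v_n$ are integrable and $\|v_n\|_1+\mathcal V(\tilde v_n)=o(s_n)$. Then $\|\Gamma_n-\Gamma'_n\|/s_n\to|\Lambda|\max\zeta$.*

**Proof.** Apply $T$ to the three terms, regarded as functions of $y=e^t$. For $v_n$ use Lemma 1, and for the other two use that $T$ does not increase $\mathcal V$. This gives

$$\mathcal V(D_{n+1})\le|\Lambda|s_n\max\zeta+L\|v_n\|_1+\mathcal V(\tilde v_n).$$

Conversely, let $I_n$ be a unit interval containing a mode of the first term. Then

$$\mathcal V(D_n)\ge\sup|u_n|\ge\Big|\int_{I_n}u_n\Big|=(|\Lambda|\max\zeta+o(1))\,s_n.\qquad∎$$

**Lemma 8.** *Let $\theta=0$. Let $\eta_j$ be the density of $S_j$, and $\phi_j$ the $N(j\mu,j\sigma^2)$ density. For $j\ge1$ we have $\mathcal V(\eta_j)\le Cj^{-1/2}$ and $\mathcal V(\eta_j-\phi_j)\le C/j$. For any integrable $d$,*

$$\mathcal V\Big(d*\eta_j-\phi_j\int d\Big)\le\frac Cj\int(1+|t|)\,|d(t)|\,dt.\tag{15}$$

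**Proof.** For i.i.d. summands with a density and finite third moment, $\|\eta_j-\phi_j\|_1\le Cj^{-1/2}$ (Sirazhdinov and Mamatov, 1962; see also Xia, 2016). Now

$$\eta_{i+j}-\phi_{i+j}=(\eta_i-\phi_i)*\eta_j+\phi_i*(\eta_j-\phi_j),$$

so $\mathcal V(\eta_{i+j}-\phi_{i+j})\le Ci^{-1/2}\big(\mathcal V(\eta_j)+j^{-1/2}\big)$. Take $|i-j|\le1$. The bound $\mathcal V(\eta_j)\le\mathcal V(\eta)$ yields the first claim, and substituting the first claim yields the second. Finally, (15) follows since $\mathcal V(\phi_j(\cdot-t)-\phi_j)\le C|t|/j$. ∎

We now define the function $h$ in (5). In cases (b), (c) and (d), let $H$ and $Q$ be as in Lemma 6. In case (e), $Z_\infty=\lim Z_n$ is finite almost surely, by the strong law and (4), and we put

$$H(t)=\lim_nM^n1(t)=\mathbf E\big[x/(x+Z_\infty)\big]>0.$$

Let $h(x)=x$ if $\theta=1$, and

$$h(x)=\int_1^xu^{\theta-1}H(\log u)\,du\qquad\text{if }\theta<1.$$

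In every case $h$ is strictly increasing. Our main result is the following.

**Theorem 9.** *Let $A,B>0$ satisfy (3) and (4). Let $\Gamma_0$ and $\Gamma'_0$ be positive, with finite moments of orders $\theta+\epsilon$ and $-\epsilon$. Then, with $r_n$ as in the Introduction,*

$$\lim_{n\to\infty}\frac{\|\Gamma_n-\Gamma'_n\|}{r_n}=\kappa\,\big|\mathbf E[h(\Gamma_0)]-\mathbf E[h(\Gamma'_0)]\big|,$$

*where $\kappa\in(0,\infty)$ is given in the five cases by:*

*(a) $\kappa=\mathcal V(q)$, where $q$ is the stationary density of the size-biased chain;*

*(b) $\kappa=\sqrt{2/\pi}\,\sigma^{-1}\mathcal V(q)$, where $Q(dt)=\big(\int_0^{e^t}q\big)\,dt$;*

*(c) $\kappa=\sqrt{2/\pi}\,\sigma^{-3}\mathcal V(q)$, where $Q(dt)=e^{\theta t}q(e^t)\,dt$;*

*(d) $\kappa=\sqrt{2/(\pi e)}\,\sigma^{-2}$;*

*(e) $\kappa=(2\pi)^{-1/2}\sigma^{-1}$.*

*In (a)–(c), a right-continuous function $q$ with the stated property exists, and it is this version which is meant.*

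**Proof.** Case (a) is Theorem 3. For the others, note that $|D_0(y)|\le C\min(y^\epsilon,y^{-\theta-\epsilon})$. So if $\theta<1$, the measure $\lambda$ in (10) satisfies $\int e^{\delta|t|}\,d|\lambda|<\infty$, and by Fubini's theorem

$$\Lambda:=\lambda(H)=\mathbf E[h(\Gamma'_0)]-\mathbf E[h(\Gamma_0)].$$

*Case (c).* Let $F_n=(n+1)^{3/2}\rho^{-n}D_n$. By (10) and Lemma 5,

$$\sup_n\int|F_n(y)|\,y^{\theta-1}(1\vee y)^{-\delta}\,dy<\infty.$$

The ratio of $w(y)$ to $y^{\theta-1}(1\vee y)^{-\delta}$ is bounded, and tends to $0$ at infinity since $\delta<\theta$. This gives the first two hypotheses of Lemma 2, and Lemma 6(i) gives the third. The limit satisfies $e^{\theta t}F_\infty(e^t)\,dt=c_\sigma\Lambda\,Q(dt)$.

Taking two distinct starting points, so that $\Lambda\ne0$, shows that $q$ exists and $0<\mathcal V(q)<\infty$. In general $F_\infty=c_\sigma\Lambda q$, as required.

*Case (b).* Start the size-biased chain from a density $F$ with $\int F(y)(y^\delta+y^{-\delta})\,dy<\infty$. Put

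$$G_n(t)=\mathbf P_1(\log\tilde\Gamma_n\le t),\qquad\lambda_n(dt)=(G_n(t)-G_{n+1}(t))\,dt.$$

Then $|\lambda_0|(\omega)<\infty$. Applying (6) to the size-biased chain, with $\chi(y)=\psi(\log y)/y$, gives $\lambda_n=\lambda_0M^n$.

Now $\tilde\Gamma_n$ is stochastically larger than $\sum_{j\le n}B_je^{S_{j-1}}$. Under $\mathbf P_1$ this sum diverges, since $S_{j-1}\ge0$ infinitely often and $B_j>0$ is independent of the earlier steps. So $\tilde\Gamma_n\to\infty$ in probability, and $G_n(t)\,dt=\sum_{j\ge n}\lambda_j(dt)$.

Next we compute $\lambda_0(H)$. By Lemma 6(ii),

$$\lambda_0(H)=\lim_n\int t^+\,d\lambda_n=\lim_n\mathbf E_1[\Psi(\tilde\Gamma_n)],$$

where

$$\Psi(x)=\tfrac12\mathbf E_1\big[(\log^+(Ax+B))^2\big]-\tfrac12(\log^+x)^2.$$

The function $\Psi$ is bounded on bounded sets. Write $\log(Ax+B)=t+\log A+\xi$, where $\xi=\log(1+B/(Ax))\ge0$. By (4), both $\mathbf E_1[\xi^2]$ and $\mathbf E_1[((t+\log A)^-)^2]$ decay exponentially as $t\to\infty$. Since $\mu=0$, it follows that $\Psi(x)\to\sigma^2/2$ as $x\to\infty$. Hence $\lambda_0(H)=\sigma^2/2$.

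Summing Lemma 6(i) over $j\ge n$ now gives

$$\sqrt n\int G_n\psi\to\sigma^2c_\sigma Q(\psi),\qquad|\psi|\le C/\omega.\tag{16}$$

Let $F_n=\sqrt{n+1}\,\rho^{-n}T^nF$. For $\chi$ as in Lemma 2, integration by parts gives

$$\int\frac{F_n(y)\,dy}{(1\vee y)^{\delta}}=\delta\sqrt{n+1}\int_0^\infty e^{-\delta t}G_n(t)\,dt,\qquad\int\chi F_n=-\sqrt{n+1}\int e^t\chi'(e^t)\,G_n(t)\,dt.$$

So Lemma 2 applies, since $\delta<1$. By (16), its limit is $\sigma^2c_\sigma q$ with $q$ as stated. We conclude by linearity, taking $F$ proportional to $D_0^+$ and to $D_0^-$.

*Cases (d) and (e).* Here $u_n(t)\,dt=\lambda M^n(dt)$. Put $d_0=u_0$, and $d_i=u_i-u_{i-1}*\eta$ for $i\ge1$. Then

$$u_n=d_n+\sum_{i=0}^{n-1}d_i*\eta_{n-i}.\tag{17}$$

Since $d_i$ is the density of $\lambda M^{i-1}(M-\bar M)$, Lemma 4 gives

$$\int e^{\delta|t|}|d_i(t)|\,dt\le C\,|\lambda|M^{i-1}e_{-\delta},\qquad i\ge1.\tag{18}$$

In case (e), $Me_{-\delta}\le\mathbf E[A^{-\delta}]\,e_{-\delta}$, so (18) decays geometrically. Also $\sum_i\int d_i=\lim_n\lambda M^n1=\Lambda$. By Lemma 8, the quantity

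$$\sqrt n\;\mathcal V\Big(d_i*\eta_{n-i}-\phi_n\int d_i\Big)$$

tends to $0$ for each fixed $i$. For all $i<n$ it is at most $C\sqrt{i+1}\,\|d_i\|_1$, because $n\le(i+1)(n-i)$. Dominated convergence in (17) gives $\mathcal V(u_n-d_n-\Lambda\phi_n)=o(n^{-1/2})$. Lemma 7, with $v_n=d_n$ and $\zeta$ the standard normal density, proves (e).

In case (d), Lemma 5 shows that (18) is $O(i^{-3/2})$, and that

$$\int_{-\infty}^0e^{-\delta t}|u_n(t)|\,dt\le Cn^{-3/2}.\tag{19}$$

Apply Lemma 6(ii) to $\psi=1$ and to $\psi(t)=t^+$. Together with (19), this gives

$$\|u_N\|_1\to0,\qquad\Lambda_N:=\int t\,u_N(t)\,dt\to\Lambda\qquad(N\to\infty).$$

We now use a reflection. Write $u^\circ(t)=u(t)-u(-t)$. Since $\mu=0$, we have $\phi_j^\circ=0$ and $(\phi'_j)^\circ=2\phi'_j$. For $1\le N<n$,

$$u_n-d_n=u_N*\eta_{n-N}+\sum_{N<i<n}d_i*\eta_{n-i}.$$

By (15) and (18),

$$\sum_{N<i<n}\mathcal V\big((d_i*\eta_{n-i})^\circ\big)\le\sum_{N<i<n}\frac{C}{i^{3/2}(n-i)}\le\frac{C}{n\sqrt N}+\frac{C\log n}{n^{3/2}}.$$

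For the first term, let $j=n-N$. Lemma 8 gives $\mathcal V(u_N*(\eta_j-\phi_j))\le C\|u_N\|_1/j$. For fixed $N$, Taylor's formula gives

$$\mathcal V\Big(u_N*\phi_j-\phi_j\int u_N+\Lambda_N\phi'_j\Big)\le\tfrac12\mathcal V(\phi''_j)\int t^2|u_N|=O(j^{-3/2}).$$

Also $\mathcal V(\phi'_n)\le C/n$ and $\mathcal V(\phi'_{n-N}-\phi'_n)=o(1/n)$. Combining these estimates,

$$\limsup_{n\to\infty}\ n\,\mathcal V\big((u_n-d_n)^\circ+2\Lambda\phi'_n\big)\le C\big(N^{-1/2}+\|u_N\|_1+|\Lambda_N-\Lambda|\big),$$

with $C$ independent of $N$. Letting $N\to\infty$ shows that the left side is $0$.

By (18) and (19), $u_n$ differs from $(u_n-d_n)^\circ\,\mathbf 1_{t>0}$ by $O(n^{-3/2})$ in $L^1$. Multiplying a function which vanishes at $-\infty$ by $\mathbf 1_{t>0}$ does not increase $\mathcal V$. So Lemma 7 applies, with leading term

$$-2\Lambda\phi'_n(t)\,\mathbf 1_{t>0}=\frac{2\Lambda}{\sigma^2n}\,\zeta\Big(\frac t{\sigma\sqrt n}\Big),\qquad\zeta(s)=\frac{s^+e^{-s^2/2}}{\sqrt{2\pi}}.$$

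Since $\max\zeta=(2\pi e)^{-1/2}$, this proves (d). ∎

**Remark.** In cases (a)–(c) we have $\rho<1$. If also $\mathbf E[B^{\theta+\epsilon}]<\infty$, then the stationary law has the moments required of $\Gamma'_0$, after decreasing $\epsilon$. So Theorem 9 then covers the distance to stationarity.

**Remark.** The assumption $B>0$ cannot simply be dropped. Suppose $B$ is normal and independent of $A$, and $\mathbf E[\log A]>0$. Then $\mathbf P(\Gamma_n^x>0)\to\mathbf P(Z_\infty>-x)$, which is strictly increasing in $x$. So the distance does not tend to $0$.

## 6. The Auto-Regressive Gibbs Sampler.

Consider the chain

$$\Gamma_n=(X_n\Gamma_{n-1}+1)/Y_n,\qquad X_n\sim\text{Gamma}(b,1),\quad Y_n\sim\text{Gamma}(c,1).\tag{20}$$

Roberts and Rosenthal (2002, Section 6) study the Gibbs sampler for the mean and precision $\tau$ of $J\ge2$ normal observations, under flat priors. If $S>0$ is the centred sum of squares of the data, then $\Gamma_n=2/(S\tau_n)$ follows (20) with $b=\frac12$ and $c=\frac J2+1$.

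To check (3), we use their $X$-first strategy. The density of $\log Y$ is unimodal with maximum $c^ce^{-c}/\Gamma(c)$. Conditioning on $X$, we get

$$\|\Gamma_1^x-\Gamma_1^{x'}\|\le\frac{c^ce^{-c}}{\Gamma(c)}\int_x^{x'}\mathbf E\Big[\frac X{1+Xu}\Big]du.$$

Since $X/(1+Xu)\le(1+X)/(1+u)$, condition (3) holds.

Next, $\mathbf E[A^s]=\Gamma(b+s)\Gamma(c-s)/(\Gamma(b)\Gamma(c))$, which is smallest at $s_*=(c-b)/2$. So $\theta$ is the point of $[0,1]$ nearest to $s_*$, and (4) holds because $\theta<c$. Cases (a)–(e) correspond to

$$s_*>1,\qquad s_*=1,\qquad0<s_*<1,\qquad s_*=0,\qquad s_*<0.$$

In particular, all five cases occur. Under $\mathbf P_\theta$, the parameters $(b,c)$ become $(b+\theta,c-\theta)$.

The chain $1/\Gamma_n$ is the $z$-coordinate of the Gibbs sampler for the possibly improper density $z^{c-1}v^{b-1}e^{-z(1+v)}$. So $y^{b-c-1}e^{-1/y}\,dy$ is invariant for (20). In case (a), it follows that $q$ is the inverse gamma density with shape $c-b-2$.

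In cases (b), (c) and (d), both reweighted parameters equal $(b+c)/2$. So $\sigma^2=2\psi_1((b+c)/2)$, where $\psi_1$ is the trigamma function. Moreover, under $\mathbf P_\theta$ the measure $\pi_0(dz)=e^{-1/z}\,dz/z$ is invariant for each of the random maps

$$z\mapsto Az+B=(Xz+1)/Y,\qquad z\mapsto(z+B)/A=(Yz+1)/X.$$

In case (b), the first invariance makes $\pi_0((0,e^t])\,dt$ invariant for $M$. So $q(y)=e^{-1/y}/y$, by Lemma 6(iii). In case (c) we claim that

$$h'(x)=\int_0^\infty(x+z)^{\theta-1}\,\pi_0(dz),\qquad q(y)=\int_0^y(y-z)^{-\theta}\,\pi_0(dz).\tag{21}$$

To see this, take (21) as a definition. The two invariances give $Tq=\rho q$ and $\mathbf E_\theta[A^{1-\theta}h'(Ax+B)]=h'(x)$. Equivalently, the measure $x^\theta q(x)\,dt$ and the function $x^{1-\theta}h'(x)$ are $M$-invariant. Substituting $z=vx$,

$$x^{1-\theta}h'(x)=\int_0^\infty(1+v)^{\theta-1}e^{-1/(vx)}\,\frac{dv}v,\qquad x^\theta q(x)=\int_0^1(1-v)^{-\theta}e^{-1/(vx)}\,\frac{dv}v.$$

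Both are increasing in $t=\log x$ and asymptotic to $t$ at $+\infty$, and the second is integrable at $t=-\infty$. The claim now follows from Lemma 6(ii) and (iii).

For the sampler itself, $s_*=(J+1)/4$ and $\mathbf E[A]=1/J$. In cases (a) and (b) the function $q$ is unimodal, so $\mathcal V(q)=\max q$. Also $2\psi_1(3/2)=\pi^2-8$. Theorem 9 therefore gives

**Theorem 10.** *Start two copies of this Gibbs sampler at $\tau_0\ne\tau'_0$, and put $x=2/(S\tau_0)$ and $x'=2/(S\tau'_0)$. As $n\to\infty$,*

$$\|\tau_n-\tau'_n\|\sim\begin{cases}\dfrac{1}{\Gamma(\frac{J-3}2)}\Big(\dfrac{J-1}{2e}\Big)^{(J-1)/2}\,|x-x'|\;J^{-n},&J\ge4,\\[3mm]\dfrac1e\sqrt{\dfrac2{\pi(\pi^2-8)}}\;|x-x'|\;n^{-1/2}\,3^{-n},&J=3,\\[3mm]\dfrac{\sqrt{2/\pi}\;\mathcal V(q)}{(2\psi_1(5/4))^{3/2}}\;|h(x)-h(x')|\;n^{-3/2}\rho^n,&J=2.\end{cases}$$

*In the last line, $\rho=\Gamma(5/4)^2/\sqrt\pi\approx0.4635$, and $h$ and $q$ are given by (21) with $\theta=3/4$.*

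## 7. The chain on Dirichlet process means.

The chain of Feigin and Tweedie (1989) is

$$\Gamma_n=(1-Y_n)X_n+Y_n\Gamma_{n-1},\qquad X_n\sim\alpha_0,\quad Y_n\sim\text{Beta}(a,1).\tag{22}$$

Here $m=a/(a+1)$. Size-biasing turns $\text{Beta}(a,1)$ into $\text{Beta}(a+1,1)$, so the size-biased chain is (22) with $a$ replaced by $a+1$.

By (7), we need to bound the variation of its density. We do so by collecting smoothness from many steps at once. The next lemma combines the cube slicing theorem of Ball (1986) with a decomposition into uniform densities, as used by Bobkov, Chistyakov and Götze (2014).

**Lemma 11.** *A sum of $r$ independent variables, having unimodal densities with suprema $K_1,\dots,K_r$, has a density $p$ with $\mathcal V(p)\le\sqrt{2/r}\,\prod_iK_i^{1/r}$.*

**Proof.** Slicing the $i$th density horizontally writes it as a mixture of uniform densities on intervals of random length $\ell_i$, with $\mathbf E[1/\ell_i]=K_i$. Given the intervals, the sum has a log-concave density, so $\mathcal V$ equals its maximum.

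Ball's theorem states that hyperplane sections of the unit cube have volume at most $\sqrt2$. Hence this maximum is at most

$$\sqrt2\,\Big(\sum_i\ell_i^2\Big)^{-1/2}\le\sqrt{2/r}\,\prod_i\ell_i^{-1/r}.$$

Now average over the intervals, using $\mathbf E[\ell_i^{-1/r}]\le K_i^{1/r}$. ∎

**Theorem 12.** *Suppose $\alpha_0$ has a density bounded by $K$. For integers $r\ge2$ and $n\ge2r$, two copies of (22) satisfy*

$$\|\Gamma_n-\Gamma'_n\|\le\sqrt{8/r}\;\Gamma(1-\tfrac1r)^r\,K(a+1)\,m^{n-r-1}\,\mathbf E|\Gamma_0-\Gamma'_0|.\tag{23}$$

*In particular, for $a\ge2$ and $n\ge a+3$,*

$$\|\Gamma_n-\Gamma'_n\|\le58\,K\sqrt{a+1}\,\Big(\frac a{a+1}\Big)^n\,\mathbf E|\Gamma_0-\Gamma'_0|.\tag{24}$$

*If also $\mathbf E[\log^+|X_1|]<\infty$, and $\Gamma_0$ and $\Gamma'_0$ have finite means, then for every $a>0$,*

$$m^{-n}\|\Gamma_n-\Gamma'_n\|\to\mathcal V(q)\,\big|\mathbf E[\Gamma_0]-\mathbf E[\Gamma'_0]\big|,$$

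*where $q$ is the stationary density of (22) with parameter $a+1$. If $\alpha_0$ is uniform on an interval of length $1/K$, then $\mathcal V(q)\ge K\sqrt{a+2}$. So (24) is optimal up to the factor $58$.*

**Proof.** For (23) we may condition on the starting points and use (7). Number the last $2r$ steps of the size-biased chain backwards, and put $\Pi_i=Y_1\cdots Y_i$, with $\Pi_0=1$. Then

$$\tilde\Gamma_n=\sum_{i=1}^{2r}(\Pi_{i-1}-\Pi_i)X_i+\Pi_{2r}\tilde\Gamma_{n-2r}.$$

The coefficient of $\Pi_{2i-1}$ here is $\xi_i=X_{2i}-X_{2i-1}$. The variables $-\log Y_i$ are exponential with rate $a+1$. So $R_i=\log(\Pi_{2i-2}/\Pi_{2i})$, $1\le i\le r$, are i.i.d. gamma variables with shape $2$ and rate $a+1$.

Condition on $\tilde\Gamma_{n-2r}$, the $X_i$ and the $R_i$. The variables $\log\Pi_{2i-1}$ are then independent, and uniform on $[\log\Pi_{2i},\log\Pi_{2i-2}]$. So $\xi_i\Pi_{2i-1}$ has a unimodal density with supremum $1/(|\xi_i|\,\Pi_{2i}R_i)$. Apply Lemma 11 and average. Since the right-continuous version of a density has the least variation,

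$$\mathcal V(q_n)\le\sqrt{2/r}\;\big(\mathbf E|\xi_1|^{-1/r}\big)^r\,\prod_{j=1}^r\mathbf E\big[R_1^{-1/r}e^{jR_1/r}\big].$$

Since $\mathbf P(|\xi_1|\le u)\le2Ku$, we have $\mathbf E|\xi_1|^{-1/r}\le(2K)^{1/r}/(1-\frac1r)$. For $0\le s\le1$,

$$\mathbf E\big[R_1^{-1/r}e^{sR_1}\big]=\frac{(a+1)^2\,\Gamma(2-\frac1r)}{(a+1-s)^{2-1/r}}\le\Gamma(2-\tfrac1r)\,(a+1)^{1/r}\,m^{-2s},$$

because $1-\frac s{a+1}\ge m^s$. Multiplying these bounds, and using $\sum_j2j/r=r+1$, gives (23).

For (24), take $r=\lceil(a+1)/2\rceil$. By log-convexity, $\Gamma(1-\frac1r)^r\le\Gamma(\frac12)^2=\pi$. Also

$$m^{-r-1}\le(1+\tfrac1a)^{(a+5)/2}\le e^{1/2}(3/2)^{5/2}<4.55,$$

and $4\pi\times4.55<58$.

By (23), condition (8) holds with $k=4$ and $w$ constant. So the limit follows from Theorem 3.

Finally, taking variances in (22) shows that, for uniform $\alpha_0$, the density $q$ has variance $v=1/(12K^2(a+2))$. A density with variance $v$ has supremum at least $(12v)^{-1/2}$. Hence $\mathcal V(q)\ge\sup q\ge K\sqrt{a+2}$. ∎

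As a numerical illustration, take $\alpha_0=\text{Uniform}[0,1]$, $a=100$, $\Gamma_0=\frac12$, and $\Gamma'_0$ stationary. Use $\mathbf E|\Gamma_0-\Gamma'_0|\le\frac12$, as in the addendum to Roberts and Rosenthal (2002). With $r=50$, the bound (23) is at most $36.6\,(100/101)^{n-51}$. This is below $0.01$ after $876$ iterations, compared with the $1007$ obtained there.
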